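# Optimal Error Orders of Unfolded Linearized ADMM Schemes: 3, 2 and 5/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unfolded Linearized ADMM (LADMM) networks discretize a system of differential equations (DEs). An et al. stated that their Trapezoid LADMM scheme has global error $O(h^2)$ when both objective functions have Lipschitz gradients. We construct a scheme with a fixed number of matrix–vector products per layer whose global error is $O(h^3)$ under the same smoothness assumption. Without smoothness, its error is $O(h^2)$ for all separable convex functions, including the $\ell_1$-norm, and $O(h^{5/3})$ for all closed convex functions. The constants do not depend on the dimension. We prove that all three exponents are optimal among deterministic methods that access the matrices through products. The total number of proximal evaluations is also optimal, and for $\ell_1$ models the nonlinear operators have a closed form. We also show that the Trapezoid scheme is in general only first-order accurate for the coupled DEs.

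**KEYWORDS:** differential inclusions, unfolded LADMM, error bounds, oracle complexity

## 1 INTRODUCTION

Many inverse problems take the form

$$\min_{x\in\mathbb R^d,\,y\in\mathbb R^m} f(x)+g(y)\quad\text{s.t. } Ax+y=b, \tag{1}$$

where $f$ and $g$ are proper closed convex functions. An unfolded LADMM network treats each iteration of LADMM as a layer. An et al. [1] relate such networks, with stepsize $h$, to the DEs

$$\begin{cases}\theta\dot X\in-\partial f(X)-W^\top\big(\Lambda+\beta(AX+Y-b)\big),\\ \eta\dot Y\in-\partial g(Y)-\big(\Lambda/\beta+AX+Y-b\big),\\ \dot\Lambda=\beta(AX+Y-b).\end{cases} \tag{2}$$

Here $\theta,\eta,\beta>0$, and $W$ is a weight matrix. They replace $f,g$ by Moreau–Yosida approximations, which is a special case of (2).

Their main result [1, Theorem 1] assumes that $f$ and $g$ have Lipschitz gradients. It asserts local error $O(h^3)$ and global error $O(h^2)$ for their implicit Trapezoid scheme. The applications, however, use non-smooth functions. This leaves two questions:

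1. What is the best order attainable with Lipschitz gradients alone?
2. Which orders are attainable with no smoothness?

We measure depth by the number of products with $A$ and $W^\top$, and we count proximal evaluations separately.

**Our Contributions:**

- We give a scheme with global order $3$ for smooth functions, $2$ for separable functions, and $5/3$ for general convex functions (Theorem 1). The last order rests on a Hölder stability estimate for subdifferential flows, Lemma 2(c).
- We prove matching lower bounds in all three cases (Theorem 2). They hold with $W=A$ and allow arbitrary deterministic computation between products.
- Accuracy $\epsilon$ costs $O(1/\epsilon)$ proximal evaluations in total, which is optimal for black-box functions (Proposition 2). For the $\ell_1$ denoising and inpainting models of [1], no inner iteration is needed.
- We give a scalar example in which the Trapezoid scheme has error at least $h/10$ (Proposition 1).

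## 2 RELATED WORKS

**Unfolded Networks and DEs.** Xie et al. [2] introduced differentiable LADMM. Continuous limits of ADMM were derived in [3, 4]. Kong et al. [5] built unfolded networks from higher-order numerical methods, and [1] introduced the trapezoid rule into unfolded LADMM.

**Non-smooth DEs.** Backward Euler has order one for convex subdifferential flows [6, 7, 8]. Fractional time regularity of the kind in Lemma 1 goes back to Savaré [7], and Lemma 3 is a version of the estimate in [8]. We prove both in the form we need. Higher orders are available for piecewise smooth systems when the switching times are located [9]. Our results need no piecewise smoothness and no bound on the number of switches.

**Multirate Methods.** Solving a subproblem with polynomial forcing is the idea behind multirate infinitesimal methods [10, 11]. Our scheme combines this idea with Picard iteration. The order theory in [10, 11] relies on Taylor expansions, which are unavailable under our assumptions. We know of no earlier bound of order above one in the present generality.

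**Oracle Complexity.** Counting different oracles separately follows gradient sliding [12]. Matrix–vector lower bounds for optimization appear in [13, 14], and we use their resisting-oracle principle. Those bounds concern minimization, whereas ours concern the solution of (2) at a fixed time.

## 3 A PICARD SCHEME FOR UNFOLDED LADMM

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the $L^2$ and uniform norms of curves on $[0,T]$. Put $z=(\sqrt\theta X,\sqrt\eta Y,\Lambda)$ and $\varphi(z)=f(X)+g(Y)$. Then (2) becomes

$$\dot z+\partial\varphi(z)\ni Mz+c,\qquad z(0)=z_0, \tag{3}$$

for a constant matrix $M$ and vector $c$. A product with $M$ costs one product with $A$ and one with $W^\top$.

**Assumption 1.** $\|M\|\le L$ and $\operatorname{dist}(Mz_0+c,\partial\varphi(z_0))\le v<\infty$.

We distinguish three cases.

| Case | Condition on the closed convex functions $f,g$ | Order $r$ |
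|---|---|---|
| (S) | $\nabla\varphi$ is $L_\varphi$-Lipschitz | $3$ |
| (C) | each is a sum of functions of single coordinates | $2$ |
| (G) | none | $5/3$ |

Case (S) is the smoothness assumption of [1], with $L_\varphi=\max\{L_f/\theta,L_g/\eta\}$.

### 3.1 The Trapezoid Scheme and the Coupled DEs

We read [1, Theorem 1] as a statement about the system (2), to which [1, Lemma 2] links the scheme. Under that reading, its second-order claim fails.

**Proposition 1.** *Let $d=m=1$, $f=g=0$, $b=0$, $A=W=\theta=\eta=\beta=1$, and $z_0=(0,0,1)$. For every $h=1/K$, the implicit Trapezoid scheme [1, Eq. (8)] with proximal operators has error at least $h/10$ at time $1$.*

*Proof.* The exact solution has $X(t)=Y(t)=-e^{-t}\sin t$. The increments of the scheme satisfy

$$\Delta x=-h(\lambda_k+x_k+y_k+\tfrac12\Delta x),\qquad \Delta y=-h(\lambda_k+x_k+y_k+\Delta x+\tfrac12\Delta y).$$

Subtracting and summing over $k$ gives $x_K-y_K=\frac h2(x_K+y_K)$. If both final errors are at most $\epsilon$, then $2\epsilon\ge h(e^{-1}\sin1-\epsilon)$. Hence $\epsilon\ge h/10$. ∎

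### 3.2 The Picard LADMM Scheme

On a given time interval, let $S(a,p)$ be the solution of

$$\dot u+\partial\varphi(u)\ni p(t)$$

with initial value $a$. This equation involves neither $A$ nor $W$, and its three blocks are independent.

Let $S_n(a,p)$ be its backward Euler approximation with substep $\delta=h/n$. That is, $S_n(a,p)$ linearly interpolates

$$U_0=a,\qquad U_i=(I+\delta\,\partial\varphi)^{-1}(U_{i-1}+\delta p_i),$$

where $p_i$ is the mean of $p$ on the $i$-th substep. Each substep is one proximal evaluation of $f$ and one of $g$. We set $S_\infty=S$.

Let $h=T/K$, $t_k=kh$ and $I_k=[t_k,t_{k+1}]$. Let $P$ be the $L^2(I_k)$-orthogonal projection onto affine functions of time.

> **Algorithm 1: Picard LADMM**
>
> **Input:** $z_0$, the number of layers $K$, and $n\in\mathbb N\cup\{\infty\}$.
>
> **For** $k=0,\dots,K-1$, on the interval $I_k$:
> 1. Set $u^0\equiv z_k$.
> 2. For $j=1,2,3$, set $u^j=S_n(z_k,\;MPu^{j-1}+c)$.
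> 3. Set $z_{k+1}=u^3(t_{k+1})$.

An affine function has two vector coefficients, and $u^0$ is constant. Each layer therefore uses five products with $M$, whatever the value of $n$.

### 3.3 Error Bounds and Their Optimality

**Theorem 1 (Error of Picard LADMM).** *Under Assumption 1 and $hL\le1$, in each of the three cases,*

$$\max_{0\le k\le K}|z_k-z(t_k)|\le Cv\,\Big(h^r+\frac hn\Big).$$

*The constant $C$ depends only on $L$, $T$ and, in case (S), $L_\varphi$. In case (S) with $n=\infty$, the local error satisfies $|z_1-z(h)|\le Cvh^4$.*

Taking $n=\lceil h^{1-r}\rceil$ gives accuracy $\epsilon$ with $O(\epsilon^{-1/r})$ products and $O(1/\epsilon)$ proximal evaluations. By Proposition 1, the Trapezoid scheme can need $\Omega(1/\epsilon)$ of both. The next two results show that neither of our counts can be reduced.

**Theorem 2 (Optimality of the orders).** *In each case there are absolute constants $T,c_*,C>0$ with the following property. Set $\theta=\eta=\beta=1$ and $b=0$. For every $Q\ge1$ there are functions $f,g$ of that case, in dimensions at most $CQ$, and a point $z_0$, such that the following holds.*

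*Consider any deterministic method that knows these data and accesses $A=W$ through at most $Q$ adaptive products with $A$ or $A^\top$. For some $A$, its output is at distance at least $c_*Q^{-r}$ from $z(T)$. This instance has $L,v\le C$, and $L_\varphi\le C$ in case (S). In case (C), $f$ and $g$ are multiples of the $\ell_1$-norm.*

**Proposition 2 (Proximal evaluations).** *A deterministic method that accesses $f$ through at most $R\ge1$ gradient or proximal evaluations has worst-case error $\Omega(1/R)$ at time $1$. This holds already for convex $\frac32$-smooth functions of one variable, which belong to all three cases.*

In particular, for black-box $f$, an order above one requires the number of such evaluations per layer to grow.

### 3.4 A Closed Form for $\ell_1$ Models

For the $\ell_1$-norm, each coordinate in step 2 solves $\dot u+\mu\,\partial|u|\ni q(t)$ with $q$ affine. Split $I_k$ at the at most two times where $q$ crosses $\pm\mu$. Where $|q|>\mu$, the solution is strictly monotone and crosses zero at most once. Where $|q|\le\mu$, it stays at zero after reaching it. So $u$ has at most six quadratic pieces, whose endpoints solve linear or quadratic equations. For $\frac12|y|^2$, the coordinate equation is linear.

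For the models [1, Eqs. (10) and (12)], we can thus take $n=\infty$. A layer costs five products with $M$ and $O(d+m)$ elementary operations, and the global error is $O(h^2)$.

## 4 CONVERGENCE ANALYSIS

**Proof sketch:** The projection $P$ preserves means, so the primitive of the forcing error is much smaller than the forcing error itself. We bound the response of $S$ in terms of this primitive. We then show that three Picard sweeps suffice.

For $p$ of bounded variation, define

$$\Gamma(a,p)=\operatorname{dist}(p(0+),\partial\varphi(a))+\operatorname{Var}p.$$

We use the following standard facts, valid for every proper closed convex $\varphi$ [15, Chapter III].

- For $a\in\overline{\operatorname{dom}\varphi}$ and $p\in L^2(I)$, the solution $S(a,p)$ exists and is unique. Moreover,
$$\sup_I|S(a,p)-S(\tilde a,\tilde p)|\le|a-\tilde a|+\int_I|p-\tilde p|. \tag{4}$$
- If $\Gamma(a,p)<\infty$, then $u=S(a,p)$ is $\Gamma(a,p)$-Lipschitz. The function $\varphi(u)$ is absolutely continuous, with derivative $\langle\xi,\dot u\rangle$ for $\xi=p-\dot u$.
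- Under Assumption 1, equation (3) has a unique solution, and $|\dot z(t)|\le ve^{Lt}$.

Inequality (4) also holds for $S_n$, because proximal maps are non-expansive. When needed, we continue a forcing past $T$ by its final value. Identities involving derivatives hold almost everywhere.

### 4.1 Regularity and Stability

**Lemma 1 (Time regularity).** *Let $u=S(a,p)$, $\xi=p-\dot u$ and $\Gamma(a,p)\le G$. For $\tau>0$, put*

$$B(t)=\varphi(u(t+\tau))-\varphi(u(t))-\langle\xi(t),u(t+\tau)-u(t)\rangle\ge0.$$

*Then*

$$\int_0^T\Big(B(t)+\frac12\int_0^\tau|\dot u(t+s)-\dot u(t)|^2ds\Big)dt\le G^2\tau^2 .$$

*Proof.* By the chain rule, $B(t)=\int_0^\tau\langle\xi(t+s)-\xi(t),\dot u(t+s)\rangle ds$. Substituting $\xi=p-\dot u$, the expression in parentheses equals

$$\int_0^\tau\Big[\langle p(t+s)-p(t),\dot u(t+s)\rangle+\tfrac12|\dot u(t)|^2-\tfrac12|\dot u(t+s)|^2\Big]ds.$$

Fix $s$ and integrate in $t$. The first term contributes at most $Gs\operatorname{Var}p\le G^2s$. The other two telescope to at most $G^2s/2$. Integration in $s$ finishes the proof. ∎

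For a curve $w$ with coordinates $w_i$, write $\|w\|_*=(\sum_i\|w_i\|_\infty^2)^{1/2}$.

**Lemma 2 (Response to oscillating forcing).** *Let $u=S(a,p)$, $\tilde u=S(a,\tilde p)$ and $E=u-\tilde u$. Let $w$ be any primitive of $p-\tilde p$.*

*(a) If $\nabla\varphi$ is $L_\varphi$-Lipschitz, then $|E(t)|\le|w(0)|+|w(t)|+L_\varphi\int_0^t|w|$.*

*(b) If $\varphi$ is separable, then $\|E\|_\infty\le2\|w\|_*$.*

*(c) Let $\varphi$ be arbitrary, and let $\Gamma(a,p),\Gamma(a,\tilde p)\le G$. If $\tau>0$ satisfies*

$$\|w\|_2\le G\tau^{3/2},\qquad\|w\|_\infty\le G\tau,\qquad\|\dot w\|_2\le G\tau^{1/2},$$

*then $\|E\|_\infty\le5G\tau$.*

*Proof.* Let $\xi,\tilde\xi$ be the subgradients along the two solutions, and put $F=E-w$. Then $\dot F=-(\xi-\tilde\xi)$ and $F(0)=-w(0)$.

(a) Monotonicity gives $\langle\nabla\varphi(u)-\nabla\varphi(\tilde u+w),F\rangle\ge0$. Hence $\frac12\frac d{dt}|F|^2\le L_\varphi|w||F|$, and the claim follows.

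(b) Whenever $|F_i|>\|w_i\|_\infty$, the numbers $E_i$ and $F_i$ have the same sign, so $F_i\dot F_i\le0$ by monotonicity. Thus $|F_i|\le\|w_i\|_\infty$ throughout, and $|E_i|\le2\|w_i\|_\infty$.

(c) Put $D=\langle\xi-\tilde\xi,E\rangle\ge0$ and $\Xi=\|\xi-\tilde\xi\|_2$. Since $\frac12\frac d{dt}|F|^2=-D+\langle\xi-\tilde\xi,w\rangle$, for $t\le T$ we have

$$\tfrac12|F(t)|^2+\int_0^tD\le\tfrac12G^2\tau^2+G\tau^{3/2}\,\Xi. \tag{5}$$

To bound $\Xi$, we compare each solution with a time shift of the other:

$$\varphi(u(t+\tau))\ge\varphi(\tilde u(t))+\langle\tilde\xi(t),u(t+\tau)-\tilde u(t)\rangle,$$

$$\varphi(\tilde u(t+\tau))\ge\varphi(u(t))+\langle\xi(t),\tilde u(t+\tau)-u(t)\rangle.$$

With $B,\tilde B$ as in Lemma 1, their sum reads

$$B+\tilde B+D+\langle\xi-\tilde\xi,\;E(t+\tau)-E(t)\rangle\ge0. \tag{6}$$

Let $R(t)=u(t+\tau)-u(t)-\tau\dot u(t)$, and define $\tilde R$ likewise. Cauchy–Schwarz and Lemma 1 give $\|R\|_2,\|\tilde R\|_2\le\sqrt2G\tau^{3/2}$. Also,

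$$E(t+\tau)-E(t)=-\tau(\xi-\tilde\xi)+\tau\dot w+R-\tilde R.$$

Insert this in (6) and integrate over $[0,T]$. Lemma 1 and (5) yield

$$\tau\Xi^2\le2G^2\tau^2+\int_0^TD+4G\tau^{3/2}\Xi\le\tfrac52G^2\tau^2+5G\tau^{3/2}\Xi.$$

Hence $\Xi\le\frac{11}2G\tau^{1/2}$. Now (5) gives $|F|^2\le12G^2\tau^2$, so $|E|\le(\sqrt{12}+1)G\tau\le5G\tau$. ∎

**Lemma 3 (Inner proximal steps).** *If $\Gamma(a,p)\le G$, then $\|S_n(a,p)-S(a,p)\|_\infty\le3G\delta$, where $\delta=h/n$.*

*Proof.* Put $V_i=(U_i-U_{i-1})/\delta$ and $\xi_i=p_i-V_i\in\partial\varphi(U_i)$. Let $p_0=p(0+)$, let $\xi_0$ be the point of $\partial\varphi(a)$ nearest to $p_0$, and set $V_0=p_0-\xi_0$. By monotonicity,

$$0\le\epsilon_i:=\delta\langle\xi_i-\xi_{i-1},V_i\rangle=\delta\langle p_i-p_{i-1},V_i\rangle-\delta\langle V_i-V_{i-1},V_i\rangle.$$

Thus $|V_i|\le|V_{i-1}|+|p_i-p_{i-1}|$. Since $\sum_i|p_i-p_{i-1}|\le\operatorname{Var}p$, we get $|V_i|\le G$ and $\sum_i\epsilon_i\le\frac32G^2\delta$.

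Let $U=S_n(a,p)$. On the $i$-th substep, convexity gives

$$\varphi(U)-\varphi(U_i)-\langle\xi_i,U-U_i\rangle\le\varphi(U_{i-1})-\varphi(U_i)+\delta\langle\xi_i,V_i\rangle\le\epsilon_i.$$

So $\xi_i$ is an $\epsilon_i$-subgradient at $U(t)$. Let $\bar p$ be the step function with values $p_i$, and let $\bar u=S(a,\bar p)$. Then $\frac12\frac d{dt}|U-\bar u|^2\le\epsilon_i$ on that substep, so $\|U-\bar u\|_\infty\le\sqrt3G\delta$. Finally, apply (4) with $\int|p-\bar p|\le G\delta$. ∎

### 4.2 Proof of Theorem 1

In this subsection, $\lesssim$ hides constants of the kind allowed in the theorem.

**Step 1: the projected forcing.** Let $p=Mz+c$, so that $z=S(z_0,p)$. This forcing is $\ell$-Lipschitz with $\ell=Lve^{LT}$. Put $q=Pp$ on each $I_k$. The slope of $q$ there is the weighted mean

$$\frac6{h^3}\int_{I_k}(s-t_k)(t_{k+1}-s)\,\dot p(s)\,ds,$$

so its norm is at most $\ell$. As $p$ and $q$ have equal means on $I_k$, we obtain $|p-q|\le\ell h$ and $\operatorname{Var}q\le3\ell T$. Therefore

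$$\Gamma(z_0,p),\ \Gamma(z_0,q)\le v+4\ell T\lesssim v.$$

The primitive $w(t)=\int_0^t(p-q)$ vanishes at every $t_k$. Cauchy–Schwarz, applied on each interval and in each coordinate, gives

$$\sup_{I_k}|w|\le\sqrt h\,\|\dot w\|_{L^2(I_k)},\qquad\|w\|_2\le h\|\dot w\|_2,\qquad\|w\|_\infty\le\|w\|_*\le\sqrt h\,\|\dot w\|_2. \tag{7}$$

**Step 2: consistency.** We claim that

$$\|S(z_0,q)-z\|_\infty\lesssim vh^r. \tag{8}$$

In case (S), $\dot z=Mz+c-\nabla\varphi(z)$ has Lipschitz constant $\lesssim v$. Hence $\|p-q\|_{L^2(I_k)}\lesssim vh^{5/2}$, and (7) gives $\|w\|_\infty\lesssim vh^3$. Lemma 2(a) proves (8).

For the other cases, compare $z$ with its linear interpolant on $I_k$:

$$\|z-Pz\|_{L^2(I_k)}^2\le h^2\int_{I_k}\Big|\dot z-\frac1h\int_{I_k}\dot z\Big|^2=h\iint_{t_k\le t<s\le t_{k+1}}|\dot z(s)-\dot z(t)|^2\,ds\,dt .$$

Sum over $k$ and apply Lemma 1 with $\tau=h$. Together with (7), this gives

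$$\|\dot w\|_2\lesssim vh^{3/2},\qquad\|w\|_*\lesssim vh^2,\qquad\|w\|_2\lesssim vh^{5/2}.$$

In case (C), Lemma 2(b) proves (8). In case (G), use Lemma 2(c) with $\tau=h^{5/3}$ and $G$ a sufficiently large multiple of $v$.

**Step 3: the sweeps.** Let $\tilde z=S_n(z_0,q)$ on $[0,T]$. By (8) and Lemma 3,

$$\Delta:=\|\tilde z-z\|_\infty\lesssim v(h^r+h/n).$$

Put $a_k=|z_k-\tilde z(t_k)|$ and, within layer $k$, $\rho_j=\sup_{I_k}|u^j-z|$. Since $\int_{I_k}|Pu|\le h\sup_{I_k}|u|$, inequality (4) gives

$$\sup_{I_k}|u^j-\tilde z|\le a_k+hL\rho_{j-1}.$$

Thus $\rho_j\le a_k+\Delta+hL\rho_{j-1}$, while $\rho_0\le a_k+\Delta+ve^{LT}h$. Using $hL\le1$, we find

$$a_{k+1}\le a_k+hL\rho_2\le(1+3hL)a_k+hL\big(3\Delta+L^2ve^{LT}h^3\big). \tag{9}$$

As $a_0=0$, the discrete Grönwall inequality gives $a_k\lesssim\Delta+vh^3$. This proves the global bound.

In case (S) with $n=\infty$, (9) gives $a_1\lesssim vh^4$. Since $w(0)=w(h)=0$, Lemma 2(a) gives $|\tilde z(h)-z(h)|\lesssim vh^4$. This proves the local bound. ∎

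## 5 LOWER BOUNDS

We choose $f$ so that its flow oscillates in many orthogonal directions. We choose $g$ so that it turns these oscillations into a lasting displacement. A method with few products cannot tell whether $A$ transmits the oscillations.

Set $\theta=\eta=\beta=1$, $b=0$ and $W=A$. Rescale time to $[0,1]$, and absorb the factor $T$ into $f$ and $g$. Equation (3) becomes

$$\dot z+\partial\varphi(z)\ni TM_Az,\qquad M_A(x,y,\lambda)=\big(-A^\top(\lambda+Ax+y),\,-(\lambda+Ax+y),\,Ax+y\big). \tag{10}$$

Denote its solution by $z^A$, and write $z^0=(X^0,Y^0,\Lambda^0)$ for $A=0$. In Sections 5.1 and 5.2, $h=1/N$ is a parameter of the instance, and norms of curves are taken on $[0,1]$. Implied constants are absolute. In particular, they do not depend on $T$.

### 5.1 The Hard Instances

**Lemma 4.** *In each case there are absolute constants $c_0,C_0,\vartheta,T_0,N_0>0$ with the following property. For $0<T\le T_0$ and $N\ge N_0$, there exist $f,g$ of that case, a point $z_0$, a curve $w$, and matrices $H,J$ with $\|H\|\le8$ and $JJ^\top=I$, such that:*

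*(i) The dimensions are $O(N)$, $|\dot z^0(0+)|\le C_0/T$, and $|\dot w(0)|\le C_0$. In case (S), $f$ and $g$ are $2$-smooth. In case (C), they are multiples of the $\ell_1$-norm.*

*(ii) At all times, $THX^0-\dot w$ and $J(\Lambda^0+Y^0)$ are multiples of the all-ones vector $\mathbf 1$.*

*(iii) For every orthogonal projector $\Pi$ with $\operatorname{rank}(I-\Pi)\le\vartheta N$, the curve*

$$\zeta=S\big(z_0,\;TM_0z^0+(-H^\top\Pi\dot w,\;J^\top\Pi\dot w,\;-J^\top\Pi\dot w)\big)$$

*satisfies $\|\zeta-z^0\|_\infty\le C_0h^r$ and $|\zeta(1)-z^0(1)|\ge c_0h^r$.*

*Proof.* Put $p^0=-T(\Lambda^0+Y^0)$ and $\Pi^\perp=I-\Pi$. The $y$-block $Y^\Pi$ of $\zeta$ solves

$$\dot Y^\Pi+\partial g(Y^\Pi)\ni p^0+J^\top\Pi\dot w,\qquad Y^\Pi(0)=Y^0(0).$$

For the lower bound in (iii), we show that $|Y^I(1)-Y^0(1)|\gtrsim h^r$. We then make $|Y^\Pi(1)-Y^I(1)|$ at most half as large by choosing $\vartheta$ small.

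**Case (S).** Take $d=m=N$, $H=J=I$, $a=10^{-4}$, and

$$w_k(t)=ah^{7/2}\sin(2\pi kt),\qquad TX_k^0(t)=\sqrt h\,e^{-t}+\dot w_k(t),\qquad1\le k\le N.$$

The second and third derivatives of $w_k$ are bounded by $\sqrt h/10$. Hence $\dot X_k^0<0$ and $0<-\ddot X_k^0/\dot X_k^0\le2$.

Define $f_k'$ by $f_k'(X_k^0(t))=-\dot X_k^0(t)$, and extend it continuously by constants. Then $f(x)=\sum_kf_k(x_k)$ is convex and $2$-smooth, and $X^0$ is its gradient flow. Let $g(y)=\frac12\sum_k(y_k)_+^2$ and $Y^0=\Lambda^0=0$. Properties (i) and (ii) hold. Since $\|w\|_\infty\le ah^3$, Lemma 2(a) gives the upper bound in (iii).

The function $\alpha_k=w_k-Y_k^I$ starts at zero and satisfies $\dot\alpha_k=(w_k-\alpha_k)_+\ge0$. Therefore

$$\alpha_k(1)\ge\int_0^1(w_k)_+-\alpha_k(1),\qquad\text{so}\qquad\alpha_k(1)\ge\frac{ah^{7/2}}{2\pi}.$$

As $w(1)=0$, we get $|Y^I(1)|\ge ah^3/(2\pi)$.

The functions $w_k$ are orthogonal in $L^2$, have equal norms, and vanish at both endpoints. So Lemma 2(a) gives

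$$|Y^\Pi(1)-Y^I(1)|\le\|\Pi^\perp w\|_2\le a\sqrt\vartheta\,h^3.$$

This proves the lemma in case (S).

**The function $f$ for cases (C) and (G).** Let $\Psi$ be the quadratic B-spline supported on $[0,3]$. Its maximum is $3/4$. Its derivative $\psi$ equals $u$, $3-2u$ and $u-3$ on the three successive unit intervals, and

$$\psi(u)=\sum_{j=0}^3(-1)^j\binom3j(j-u)_+.$$

Take $f(x)=T^{-1}\sqrt h\sum_i|x_i|$, with indices $-2\le i\le N+2$. One trajectory of its flow is

$$TX_i^0(t)=\sqrt h\,(ih-t)_+.$$

For $-2\le k\le N-1$, define

$$(Hx)_k=\sum_{j=0}^3(-1)^j\binom3jx_{k+j},\qquad w_k(t)=h^{5/2}\Psi(t/h-k).$$

Then $\|H\|\le8$ and $THX^0=\dot w$. At most three coordinates of $w$ are non-zero at any time, so

$$|w|\lesssim h^{5/2},\qquad|\dot w|\lesssim h^{3/2},\qquad|\ddot w|\lesssim h^{1/2}. \tag{11}$$

For the same reason, every unit vector $x$ satisfies $\int\langle x,w\rangle^2\le3\sum_kx_k^2\int w_k^2\lesssim h^6$. Also, Cauchy–Schwarz in each row gives $\|Zw\|_*\le\|Z\|_F\|w\|_\infty$ for every matrix $Z$. It follows that

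$$\|Zw\|_*\lesssim\|Z\|h^2,\qquad\|\Pi^\perp w\|_*\lesssim\sqrt\vartheta\,h^2,\qquad\|\Pi^\perp w\|_2\lesssim\sqrt\vartheta\,h^{5/2}. \tag{12}$$

**Case (C).** Take $J=I$, $g(y)=\sqrt h\sum_k|y_k|$, $Y^0=0$ and $\Lambda^0=T^{-1}\sqrt h\,\mathbf 1$. These constants solve the last two equations of (10) for $A=0$, with $p^0=-\sqrt h\,\mathbf 1$. Properties (i) and (ii) hold. Lemma 2(b) and (12) give the upper bound in (iii).

The curve $Y^I$ is given by Skorokhod's reflection formula,

$$Y_k^I(t)=w_k(t)-\max_{0\le s\le t}w_k(s).$$

Indeed, the required subgradient is $-\sqrt h+\frac d{dt}\max_{s\le t}w_k(s)$. It lies in $[-\sqrt h,\sqrt h]$ and equals $-\sqrt h$ where $Y_k^I<0$.

Thus $Y_k^I(1)=-\frac34h^{5/2}$ for $0\le k\le N-3$, and $|Y^I(1)|\ge h^2/2$ for $N\ge4$. Lemma 2(b) and (12) give $|Y^\Pi(1)-Y^I(1)|\lesssim\sqrt\vartheta\,h^2$. This proves the lemma in case (C).

**Case (G).** The $y$-space is $\mathbb R\times\mathbb R\times\mathbb R^{N+2}$, and $J$ selects the last block. We prescribe two trajectories and then construct a convex $g$ that produces both.

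*The unforced trajectory.* Let

$$\dot s=-s-T(\lambda+s),\qquad\dot\lambda=Ts,\qquad s(0)=-6,\quad\lambda(0)=0.$$

At $T=0$ we have $\dot s=6e^{-t}$. So $2\le\dot s\le7$ and $|\ddot s|\le7$ on $[0,1]$ when $T_0$ is small. Put $Y^0=(s,0,0)$ and $\Lambda^0=(\lambda,0,0)$. Then $p^0=Y^0+\dot Y^0$.

*The forced trajectory.* For $u\in[0,1]$,

$$\sum_{k\in\mathbb Z}\psi(u-k)^2=u^2+(1-2u)^2+(1-u)^2\ge\tfrac12,$$

and the sum is periodic in $u$. Fix a smooth $\chi$ supported in $[0,3]$ with $|\chi-\psi|\le1/12$. Then $\sum_k\chi(u-k)\psi(u-k)\ge1/4$.

For an absolute constant $\kappa\in(0,1)$ to be chosen, define

$$\epsilon=\frac{\kappa h^{5/3}}{10},\qquad V_k(t)=\kappa^2h^{11/6}\chi(t/h-k),\qquad\rho=\sqrt{\epsilon^2e^{2t}-|V|^2},\qquad\gamma=(\rho,V).$$

From now on $N$ is large in terms of $\kappa$, so that in particular $|V|\le\epsilon/2$. We have

$$|\gamma|=\epsilon e^t,\qquad\langle\dot w,V\rangle\ge\tfrac14\kappa^2h^{10/3}=25\epsilon^2. \tag{13}$$

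Differentiating $\rho^2$ once and twice gives

$$|\dot\rho|\lesssim\epsilon+|\dot V|,\qquad|\ddot\rho|\lesssim\epsilon+|\dot V|^2/\epsilon+|\ddot V|.$$

Put $\nu=(0,\dot w)-\gamma-\dot\gamma$. Using (11), with implied constants independent of $\kappa$,

$$|\dot\gamma|+|\nu|\lesssim\kappa^2h^{5/6},\qquad|\ddot\gamma|+|\dot\nu|\lesssim h^{-1/6}. \tag{14}$$

Hence $\omega=\langle\nu,\dot\gamma\rangle$ satisfies $|\omega|\lesssim\kappa^4h^{5/3}$ and $|\dot\omega|\lesssim1$. Fix $\kappa$ so that $|\omega|\le\epsilon$. By (13), we also have

$$\langle\nu,\gamma\rangle=\langle\dot w,V\rangle-2\epsilon^2e^{2t}\ge10\epsilon^2. \tag{15}$$

Next, let $\sigma(0)=0$ and

$$\dot\sigma=\tfrac12\Big(-\dot s-\sigma+\sqrt{(\dot s-\sigma)^2+4\omega}\Big),\qquad\text{so that}\qquad(\sigma+\dot\sigma)(\dot s+\dot\sigma)=\omega.$$

As long as $|\sigma|\le\epsilon$, the formula gives $\dot s+\dot\sigma\ge1$. Then $|\sigma+\dot\sigma|\le\epsilon$, which implies $|\sigma(t)|\le\epsilon(1-e^{-t})$. So $\sigma$ exists on $[0,1]$, and these bounds hold throughout. The formula also shows that $\dot\sigma$ has Lipschitz constant $\lesssim1$.

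Define $\Upsilon=(s+\sigma,\gamma)$ and $\mathbf n=(-\sigma-\dot\sigma,\nu)$. By construction,

$$\dot\Upsilon+\Upsilon+\mathbf n=p^0+J^\top\dot w,\qquad\langle\mathbf n,\dot\Upsilon\rangle=0. \tag{16}$$

*The function $g$.* We claim that every point $y$ on either curve $Y^0$ or $\Upsilon$ satisfies

$$\langle\mathbf n(t),y-\Upsilon(t)\rangle\le\tfrac12|y-\Upsilon(t)|^2\qquad\text{for all }t\in[0,1]. \tag{17}$$

If $y$ lies on $Y^0$, let $\Delta$ be the first coordinate of $y-\Upsilon(t)$. By (15), the left side is at most $\epsilon|\Delta|-10\epsilon^2\le\Delta^2/2$.

If $y=\Upsilon(t')$, then Taylor's formula, (14) and (16) bound the left side by $O(h^{5/6}h^{-1/6})(t'-t)^2$. The right side is at least $(t'-t)^2/2$, because $\dot s+\dot\sigma\ge1$. This proves (17) for large $N$.

We now use the usual convex interpolation by supporting planes (see [16]). Set

$$g(y)=\sup_{(a,\mathbf n)}\big\{\tfrac12|a|^2+\langle a+\mathbf n,\;y-a\rangle\big\},$$

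where $(a,\mathbf n)$ ranges over the pairs $(Y^0(t),0)$ and $(\Upsilon(t),\mathbf n(t))$. This function is convex and Lipschitz. Each affine function in the supremum equals

$$\tfrac12|y|^2-\tfrac12|y-a|^2+\langle\mathbf n,y-a\rangle.$$

By (17), it is at most $\frac12|y|^2$ on both curves, with equality at $y=a$. Therefore $a+\mathbf n\in\partial g(a)$ for every pair.

It follows that $(Y^0,\Lambda^0)$ solves the last two equations of (10) for $A=0$, so (i) and (ii) hold. By (16), $\Upsilon$ solves the same inclusion as $Y^I$. Their initial values are at distance $\epsilon$, so (4) and (13) give

$$|Y^I(1)-Y^0(1)|\ge|\gamma(1)|-\epsilon=(e-1)\epsilon\gtrsim h^{5/3}.$$

*Inserting $\Pi$.* By (11), all the forcings $p^0+J^\top\Pi\dot w$ have $\Gamma\lesssim1$, including those with $\Pi=0$ and $\Pi=I$. Apply Lemma 2(c) to $g$ with an absolute constant $G$ and $\tau=\vartheta^{1/3}h^{5/3}$. Its hypotheses follow from (11) and (12) once $N$ is large in terms of $\vartheta$. We obtain

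$$|Y^\Pi(1)-Y^I(1)|\lesssim\vartheta^{1/3}h^{5/3}.$$

Choosing first $\vartheta$ and then $N_0$ proves the lower bound in (iii).

For the upper bound, apply Lemma 2(c) with $\tau=h^{5/3}$ to the $y$-block. Apply Lemma 2(b) and (12) to the other two blocks. ∎

### 5.2 Proof of Theorem 2

Whenever $\|A\|\le8$, we have $\|M_A\|\le L:=100$. Fix an absolute $T\le T_0$ with $LT\le1/2$ and $2LTC_0\le c_0/2$. Take the data of Lemma 4 with

$$N=\max\{N_0,\lceil(Q+1)/\vartheta\rceil\}.$$

Run the method on the zero matrix. Let $\mathcal U$ be the span of $\mathbf 1$, the vectors $Hx$ for all queries $x$ to $A$, and the vectors $Jy$ for all queries $y$ to $A^\top$. Then $\dim\mathcal U\le Q+1\le\vartheta N$. Let $\Pi$ project onto $\mathcal U^\perp$, and set

$$A=-J^\top\Pi H.$$

This matrix has norm at most $8$ and answers every query with zero. The method therefore has the same output for $A$ as for $0$.

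By Lemma 4(ii), $TAX^0=-J^\top\Pi\dot w$ and $A^\top(\Lambda^0+Y^0)=0$. So the curve in Lemma 4(iii) is $\zeta=S(z_0,TM_Az^0)$. By (4),

$$\|z^A-\zeta\|_\infty\le LT\|z^A-z^0\|_\infty\le LT\big(\|z^A-\zeta\|_\infty+C_0h^r\big).$$

Thus $\|z^A-\zeta\|_\infty\le2LTC_0h^r\le c_0h^r/2$, and

$$|z^A(1)-z^0(1)|\ge c_0h^r/2.$$

On one of the two matrices, the method has error at least $c_0h^r/4\gtrsim Q^{-r}$.

Returning to the original time divides $f$, $g$ and all velocities by the absolute constant $T$. Lemma 4(i) then bounds $v$ for both matrices, and bounds $L_\varphi$ in case (S). ∎

### 5.3 Proof of Proposition 2

This is the classical perturbation argument for initial value problems [17], adapted to proximal queries. Take $A=W=0$, $\theta=1$ and $X(0)=1$. Run the method on $f_0(x)=x^2/2$. Let $\mathcal Z$ consist of $0$, the gradient query points, and the outputs of the proximal queries. Define

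$$f_1'(x)=x+\tfrac12\operatorname{dist}(x,\mathcal Z).$$

Then $f_1$ is convex and $\frac32$-smooth. Since $f_1'=f_0'$ on $\mathcal Z$, all queries receive the same answers.

The flow $X_1$ of $f_1$ stays in $(0,1]$, has speed at most $3/2$, and traverses $[e^{-1},1]$ by time $1$. The flow of $f_0$ ends at $e^{-1}$, and

$$e^{-1}-X_1(1)=\frac12\int_0^1e^{t-1}\operatorname{dist}(X_1(t),\mathcal Z)\,dt\ge\frac1{3e}\int_{1/e}^1\operatorname{dist}(x,\mathcal Z)\,dx\gtrsim\frac1R.$$

The last step uses that $\mathcal Z$ has at most $R+1$ points. The common output has error $\Omega(1/R)$ for one of the two functions. ∎

## 6 CONCLUSIONS AND FUTURE WORK

With a bounded number of matrix–vector products per layer, the optimal dimension-free orders for the LADMM DEs are $3$ for smooth functions, $2$ for separable functions, and $5/3$ for general convex functions. One scheme attains all three, with an optimal number of proximal evaluations.

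These results concern trajectory error on a fixed time interval, with parameters shared across layers. They do not address the reconstruction quality of trained networks, or networks whose proximal maps are replaced by CNNs. The lower bounds apply to deterministic methods, and we leave the optimal orders of randomized schemes open.
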